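# An Unsafeguarded Projection Method for Monotone Equations: Convergence without Constraints and Failure on a Subspace

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The derivative-free projection method of Kumam, Vigo-Aguiar and Kumam keeps its search directions bounded by means of a safeguard parameter $\sigma>0$. We ask whether this safeguard can be removed for continuous monotone equations that have a solution, and show that the answer depends on the constraint. Without constraints, the method converges for every $\sigma\ge0$, with an iteration bound independent of $\sigma$. With a closed convex constraint, it converges for every $\sigma>0$, and also for $\sigma=0$ if the mapping is locally Hölder continuous with exponent above $1/2$. However, for every admissible choice of the other parameters, there is a locally Hölder continuous monotone mapping on $\mathbb R^6$ for which the method with $\sigma=0$ fails on a linear subspace containing a solution. The iterates accumulate on a circle and every residual has norm at least one.

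**Keywords:** Derivative-free method; Global convergence; Monotone equations; Projection method; Counterexample

**MSC:** 90C56; 65H10; 47H05

## 1. Introduction

This paper concerns the problem

$$F(x)=0,\qquad x\in\mathcal C, \tag{1}$$

for a continuous monotone mapping $F:\mathbb R^n\to\mathbb R^n$ and a closed convex set $\mathcal C$. Optimality systems of smooth convex and convex-concave problems are standard examples.

Many methods for (1) descend from the hyperplane projection scheme of Solodov and Svaiter [11], which Wang, Wang and Xu [12] extended to convex constraints. For large problems, the Newton direction of that scheme is replaced by a conjugate gradient direction. The usual analysis rests on sufficient descent and bounded directions. See the framework reviewed in [6], and [5] for recent results without Lipschitz continuity. In such proofs the constraint is harmless, because projecting onto $\mathcal C$ cannot increase the distance to a solution.

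Kumam, Vigo-Aguiar and Kumam [7] built a method of this kind from a modified Dai–Yuan parameter of Zhu, Zhang and Wang [13]. Its numerator contains an angle-dependent correction, and its denominator contains a safeguard with parameter $\sigma$. The proof in [7] assumes Lipschitz continuity, discards the correction and relies on the safeguard. The resulting descent constant $1-1/\sigma$ is positive only for $\sigma>1$, although the experiments use $\sigma=0.8$. It is therefore natural to ask whether the correction alone guarantees convergence.

We answer this question for solvable continuous monotone equations.

* If $\mathcal C=\mathbb R^n$, the safeguard is unnecessary. The method converges for $\sigma=0$, and its iteration count is bounded uniformly in $\sigma\ge0$ (Theorems 2.5 and 2.6).
* For general $\mathcal C$, every $\sigma>0$ works, but $\sigma=0$ can fail, even when $\mathcal C$ is a linear subspace (Theorems 2.5 and 3.3).

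The first result lies outside the frameworks above, since the directions have no a priori bound when $\sigma=0$. The second shows that adding a projection onto $\mathcal C$ can invalidate a global convergence theorem.

Several ingredients are borrowed. Lemma 2.1 adapts the descent argument of Dai and Yuan [3], and Lemma 2.2 is the standard estimate of [11, 7]. Dai [2] showed that Dai–Yuan directions have a self-adjusting property in optimization. Monotonicity between consecutive iterates is used to control extragradient residuals in [4], under a Lipschitz condition. Building a counterexample around a prescribed trajectory is a technique used by Powell [10]. Recent nonconvergence examples in other settings appear in [8, 9].

Section 2 states the algorithm and proves the positive results. Section 3 constructs the counterexample.

## 2. Algorithm and Convergence Result

We use the Euclidean norm, and $P_{\mathcal C}$ denotes the projection onto $\mathcal C$, which is nonexpansive. Put $F_k=F(x_k)$ and $y_k=F_{k+1}-F_k$. The direction of [7] is

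$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}\quad(k\ge1), \tag{2}$$

where

$$\beta_k=\frac{\|F_k\|^2-\dfrac{(F_k^Td_{k-1})^2\,|F_k^TF_{k-1}|}{\|F_k\|\|F_{k-1}\|\|d_{k-1}\|^2}}{\|d_{k-1}\|\max\{\|y_{k-1}\|,\ \sigma\|F_k\|\}}. \tag{3}$$

We allow $\sigma=0$ and set $\beta_k=0$ if the denominator vanishes. The counterexample never uses this convention.

**Algorithm 1.**

**Input.** Choose $x_0\in\mathcal C$, $r\in(0,1)$, $m\in(0,2)$, $\zeta,\mu>0$ and $\sigma,\mathrm{tol}\ge0$. Set $k=0$.

**Step 0.** If $\|F_k\|\le\mathrm{tol}$, stop. Otherwise compute $d_k$ from (2).

**Step 1.** Take the largest $\gamma_k\in\{\mu,\mu r,\mu r^2,\dots\}$ for which $z_k=x_k+\gamma_kd_k$ satisfies

$$-F(z_k)^Td_k\ge\zeta\gamma_k\|F(z_k)\|\|d_k\|^2. \tag{4}$$

To avoid division by zero, a zero of $F$ outside $\mathcal C$ is rejected as a trial point.

**Step 2.** If $z_k\in\mathcal C$ and $\|F(z_k)\|\le\mathrm{tol}$, stop. Otherwise set

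$$x_{k+1}=P_{\mathcal C}\left[x_k-m\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right]. \tag{5}$$

**Step 3.** Increase $k$ by one and go to Step 0.

The update (5) is the one analyzed in [7, Lemma 2.2]. Throughout this section we make the following assumption.

**Assumption 1.**

(A1) Problem (1) has a solution.

(A2) $F$ is continuous, and $(F(x)-F(x'))^T(x-x')\ge0$ for all $x,x'\in\mathbb R^n$.

We describe the directions by

$$\rho_k=\|F_k\|,\quad e_k=\frac{F_k}{\rho_k},\quad u_k=\frac{d_k}{\|d_k\|},\quad A_k=-F_k^Tu_k,\quad c_k=\frac{A_k}{\rho_k},$$

$$s_k=-e_{k+1}^Tu_k,\qquad \delta_k=\frac{\|y_k\|}{\rho_{k+1}},\qquad \omega_k=1-s_k^2|e_{k+1}^Te_k|\in[0,1].$$

Thus $c_k$ is the cosine of the angle between $d_k$ and $-F_k$. For the trial point we write

$$t_k=\gamma_k\|d_k\|,\quad \bar e_k=\frac{F(z_k)}{\|F(z_k)\|},\quad \bar c_k=-\bar e_k^Tu_k,\quad h_k=t_k\bar c_k.$$

Then (4) and (5) become $\zeta t_k\le\bar c_k$ and $x_{k+1}=P_{\mathcal C}(x_k-mh_k\bar e_k)$.

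**Lemma 2.1.** *We have $A_k>0$ for all $k$, so Algorithm 1 is well defined. If $\beta_{k+1}\ne0$, put $\epsilon_k=\max\{\delta_k,\sigma\}/\omega_k$ and $N_k=(1+2\epsilon_ks_k+\epsilon_k^2)^{1/2}$. Then*

$$N_ku_{k+1}=u_k-\epsilon_ke_{k+1},\qquad N_kA_{k+1}=\rho_{k+1}(s_k+\epsilon_k)\ge A_k, \tag{6}$$

$$c_{k+1}=\frac{s_k+\epsilon_k}{\sqrt{(s_k+\epsilon_k)^2+1-s_k^2}}\ge\frac{s_k+\epsilon_k}{1+s_k+\epsilon_k}. \tag{7}$$

*In all cases,*

$$\min\left\{c_{k+1},\frac{\|d_{k+1}\|}{\rho_{k+1}}\right\}\ge\frac{A_k}{A_k+\rho_{k+1}}, \tag{8}$$

*and $\|d_{k+1}\|\ge\rho_{k+1}$ whenever $s_k\ge0$.*

*Proof.* We have $A_0=\rho_0>0$. Suppose $A_k>0$. The case $\beta_{k+1}=0$ is immediate. Otherwise (3) gives

$$d_{k+1}=\frac{\rho_{k+1}}{\epsilon_k}(u_k-\epsilon_ke_{k+1}).$$

Since $\rho_{k+1}s_k=A_k-y_k^Tu_k$ and $\rho_{k+1}\epsilon_k\ge\|y_k\|$, we obtain (6) and (7). Moreover $\|d_{k+1}\|/\rho_{k+1}=N_k/\epsilon_k$, where $N_k\ge s_k+\epsilon_k$ and $\epsilon_k\le1+s_k+\epsilon_k$. This proves the remaining inequalities. Finally, $A_k>0$ and continuity imply that all sufficiently short trial steps are acceptable. ∎

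**Lemma 2.2.** *For every solution $x^*$, we have $\bar e_k^T(z_k-x^*)\ge0$ and*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-m(2-m)h_k^2-2mh_k\bar e_k^T(z_k-x^*). \tag{9}$$

*Also $\|x_{k+1}-x_k\|\le mh_k$ and $\zeta t_k^2\le h_k\le t_k$. In an infinite run, $\{x_k\}$ is bounded and $t_k\to0$.*

*Proof.* The first inequality follows from (A2). For (9), use nonexpansiveness and expand $\|x_k-mh_k\bar e_k-x^*\|^2$, noting that $\bar e_k^T(x_k-z_k)=h_k$. The remaining claims follow from $x_k\in\mathcal C$, from $\zeta t_k\le\bar c_k\le1$, and by summing (9). ∎

The next estimate uses the correction in the numerator of (3). Put $\hat y_k=y_k/\|y_k\|$ and $\chi_k=\|\hat y_k-u_k\|$, with $\chi_k=0$ if $y_k=0$.

**Lemma 2.3.** *If $s_k\ge0$ and $c_{k+1}\le1/100$, then*

$$\log\frac{c_{k+1}}{c_k}\ge\frac17\delta_k(s_k+\chi_k)-2\delta_k^2. \tag{10}$$

*Proof.* We omit the subscript $k$ where possible. Since $c_{k+1}<1$, we have $\beta_{k+1}\ne0$, and (7) gives $s+\epsilon\le1/99$. The expression for $c_{k+1}$ in (7) increases with $\epsilon$, so it suffices to treat $\epsilon=\delta/\omega$. If $\delta=0$, that expression equals $s=c_k$. Assume $\delta>0$.

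We have $|e_{k+1}^Te_k|\ge\sqrt{1-\delta^2}$, and hence

$$0.999\,\delta s^2\le\epsilon-\delta\le1.001\,\delta s^2.$$

Let $R=\rho_k/\rho_{k+1}$. Then

$$R^2=1-2\delta e_{k+1}^T\hat y+\delta^2,\qquad \frac{c_{k+1}}{c_k}=\frac{s+\epsilon}{s+\delta-\delta\chi^2/2}\cdot\frac RN. \tag{11}$$

We use $\log x\ge1-1/x$ together with

$$\frac{s^2}{s+\delta}\ge s-\delta,\qquad \frac{\chi^2}{2(s+\delta)}\ge1.2\chi-0.72(s+\delta).$$

These give

$$\log\frac{s+\epsilon}{s+\delta-\delta\chi^2/2}\ge0.99\,\delta\,\frac{s^2+\chi^2/2}{s+\delta}\ge0.99\,\delta(0.28s+1.2\chi-1.72\delta).$$

Next, $e_{k+1}^T\hat y\le\chi-s$, so

$$N^2-R^2\le2\delta\chi+(\epsilon-\delta)(2s+\epsilon+\delta)\le2\delta\chi+0.001\,\delta s.$$

Since $R\ge98/99$, it follows that

$$\log\frac NR\le\frac{N^2-R^2}{2R^2}\le1.03\,\delta\chi+0.001\,\delta s.$$

Subtracting the two logarithmic estimates proves (10). ∎

Call step $k$ *calm* if $\|F(z_k)-F_{k+1}\|\le10^{-3}\rho_{k+1}$. Without constraints, the loss $2\delta_k^2$ in (10) is offset on calm steps by a decrease of the residual.

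**Lemma 2.4.** *On a calm step, $0<\bar c_k\le1.004\,s_k$. If in addition $\mathcal C=\mathbb R^n$ and $c_{k+1}\le1/100$, then*

$$\frac{c_{k+1}}{\rho_{k+1}^8}\ge\frac{c_k}{\rho_k^8}. \tag{12}$$

*Proof.* Monotonicity between $z_k$ and $x_{k+1}$ gives

$$t_k(F(z_k)-F_{k+1})^Tu_k\ge(F(z_k)-F_{k+1})^T(x_{k+1}-x_k).$$

As $\|x_{k+1}-x_k\|\le2t_k\bar c_k$, we get

$$\rho_{k+1}s_k\ge\bar c_k\big(\|F(z_k)\|-2\|F(z_k)-F_{k+1}\|\big)\ge0.997\,\rho_{k+1}\bar c_k.$$

This proves the first claim.

Now let $\mathcal C=\mathbb R^n$. If $y_k=0$, then (12) follows from (10). Otherwise, monotonicity between $x_k$ and $x_{k+1}=x_k-mh_k\bar e_k$ gives $\bar e_k^T\hat y_k\le0$. Since $\|e_{k+1}-\bar e_k\|\le0.002$,

$$e_{k+1}^T\hat y_k\le(e_{k+1}-\bar e_k)^T\hat y_k\le\bar c_k-s_k+0.002\chi_k\le0.004(s_k+\chi_k).$$

By (11), $R^2\ge(1+\delta_k^2)\big(1-0.008\,\delta_k(s_k+\chi_k)\big)$. As $\delta_k\le1/99$, this implies

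$$\log R^8\ge2\delta_k^2-0.064\,\delta_k(s_k+\chi_k).$$

Adding (10) proves (12). ∎

**Theorem 2.5.** *Let Assumption 1 hold and let $\mathrm{tol}=0$. Suppose that at least one of the following conditions holds.*

(a) $\mathcal C=\mathbb R^n$.

(b) $\sigma>0$.

(c) *$F$ is Hölder continuous with exponent $\nu>1/2$ on bounded subsets of $\mathcal C$.*

(d) *For some solution $x^*$, we have $F(x)^T(x-x^*)>0$ whenever $x\in\mathcal C$ and $F(x)\ne0$.*

*Then Algorithm 1 either stops at a solution of (1) or generates a sequence converging to one.*

Condition (d) covers strictly monotone mappings and gradients of convex functions.

*Proof.* Suppose the run is infinite and does not converge to a solution. Then $\inf_k\rho_k>0$, since otherwise some cluster point is a solution and (9) forces convergence to it.

By Lemma 2.2 and uniform continuity on bounded sets, all sufficiently late steps are calm. Hence $s_k>0$ and $\|d_k\|\ge\rho_k$ for large $k$. Since $t_k\to0$, eventually $\gamma_k<\mu$, so the point $z_k'=x_k+(t_k/r)u_k$ was rejected. Therefore

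$$A_k\le\|F(z_k')-F_k\|+\frac{\zeta t_k}{r}\|F(z_k')\|. \tag{13}$$

It follows that $c_k\to0$. By (7), also $s_k\to0$ and $\epsilon_k\to0$. Each of the four conditions now gives a contradiction.

(a) By (12), $c_k/\rho_k^8$ is eventually nondecreasing, so $c_k\not\to0$.

(b) We have $\epsilon_k\ge\sigma>0$.

(c) By Lemma 2.4, $\|x_{k+1}-x_k\|\le m\bar c_k^2/\zeta=O(s_k^2)$. Thus $\delta_k=O(s_k^{2\nu})=o(s_k)$, and (10) makes $c_k$ eventually nondecreasing.

(d) Compactness gives $\liminf\bar e_k^T(z_k-x^*)>0$. By (9), $\sum h_k<\infty$. Hence $x_k$ converges and $e_k$ tends to a unit vector $e$. From (6),

$$e^T(u_{k+1}-u_k)=-\epsilon_ke^Te_{k+1}+(1-N_k)e^Tu_{k+1}=-(1+o(1))\epsilon_k.$$

The partial sums of the left side are bounded, so $\sum\epsilon_k<\infty$. Then $\sum\delta_k^2<\infty$, and (10) bounds $c_k$ away from zero. ∎

Case (a) has a quantitative form. Fix a solution $x^*$ and $\mathrm{tol}>0$. Let $\Omega$ be the closed ball with center $x^*$ and radius $\|x_0-x^*\|+1/(r\zeta)$, and let $M\ge\mathrm{tol}$ bound $\|F\|$ on $\Omega$. For each $\eta>0$, choose $\Delta(\eta)>0$ such that $\|F(x)-F(x')\|\le\eta$ whenever $x,x'\in\Omega$ and $\|x-x'\|\le\Delta(\eta)$. Put

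$$\vartheta=\frac{\mathrm{tol}}M,\qquad c^*=\min\left\{\frac1{100},\frac{\zeta\vartheta}{3}\Delta(10^{-3}\mathrm{tol})\right\},\qquad \underline c=\frac{c^*\vartheta^9}2,$$

$$\underline t=\min\left\{\frac{\mu\vartheta\underline c\,\mathrm{tol}}2,\ r\Delta\Big(\frac{\underline c\,\mathrm{tol}}2\Big),\ \frac{r\vartheta\underline c}{2\zeta}\right\}.$$

**Theorem 2.6.** *Let Assumption 1 hold and let $\mathcal C=\mathbb R^n$. For every $\sigma\ge0$, Algorithm 1 stops after at most*

$$1+\frac{\|x_0-x^*\|^2}{m(2-m)\zeta^2\underline t^{\,4}}$$

*updates. The bound is polynomial in $1/\mathrm{tol}$ if $F$ is Hölder continuous on $\Omega$ with any positive exponent.*

*Proof.* Suppose $x_0,\dots,x_K$ have been generated and all have residual norm above $\mathrm{tol}$. For $k<K$ we have $\|F(z_k)\|>\mathrm{tol}$ and $t_k\le1/\zeta$, so the points used below lie in $\Omega$.

Monotonicity gives $\bar c_k\|F(z_k)\|\le A_k$, and hence $t_k\le c_k/(\zeta\vartheta)$. Since $\|z_k-x_{k+1}\|\le3t_k$, every step with $c_k\le c^*$ is calm.

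Suppose $c_k\le c^*$, and let $j<k$ be the last index with $c_j>c^*$. It exists because $c_0=1$. By (8), $c_{j+1}\ge c^*\vartheta/2$. Applying (12) to steps $j+1,\dots,k-1$ gives $c_k\ge\underline c$. Thus $c_k\ge\underline c$ for all $k\le K$.

If $\gamma_k=\mu$, then (8) gives $t_k\ge\mu\vartheta\underline c\,\mathrm{tol}/2$. Otherwise (13) and $A_k\ge\underline c\,\mathrm{tol}$ give $t_k\ge\underline t$. Summing (9) with $h_k\ge\zeta\underline t^{\,2}$ bounds $K$. ∎

## 3. A Counterexample with Linear Constraints

In this section $\sigma=0$. We first construct residual vectors that drive $c_k$ to zero. We then realize them in a run of Algorithm 1 on a monotone mapping.

Identify $E=\mathbb C\times\mathbb R$ with $\mathbb R^3$, and write $\langle\cdot,\cdot\rangle$ for the real inner product. Given numbers $\ell_k\in(0,1]$ and a constant $\kappa>0$, put

$$\xi_0=1,\quad \xi_{k+1}=(1+i\ell_k)\xi_k,\quad \theta_k=\sum_{j<k}\arctan\ell_j,\quad \Theta_k=1+\theta_k,\quad \kappa_k=\kappa\Theta_k^{-4}.$$

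Thus $\theta_k$ is the accumulated argument of $\xi_k$. Comparison with an integral gives, for each fixed $\Lambda>1$,

$$\sum_{j\ge k}\ell_j\Theta_j^{-\Lambda}=O(\Theta_k^{1-\Lambda}). \tag{14}$$

We apply (2) and (3) to vectors $f_k=(w_k,\kappa_k)\in E$ in place of $F_k$, keeping the notation of Section 2. The identities of Lemma 2.1 are algebraic and remain valid. Write $u_k=(p_k,q_k)\in\mathbb C\times\mathbb R$ and $b_k=-\langle\xi_k,p_k\rangle$.

**Lemma 3.1.** *There are absolute constants $\kappa,\alpha\in(0,1)$ and a rule selecting $w_k$ from $\ell_0,\dots,\ell_{k-1}$ such that the following hold as long as all $\ell_j\le\kappa_j$.*

(i) *$1\le|\xi_k|\le2$, $\ 1\le\|f_k\|\le2$ and $s_k>0$.*

(ii) *$\alpha\le\Theta_kb_k\le1/\alpha$ and $\Theta_k|w_k-\xi_k|\le1/\alpha$.*

(iii) *$-\langle f_j,u_k\rangle\ge\alpha b_k$ whenever $|\theta_j-\theta_k|\le\alpha/\Theta_k$.*

(iv) *If $\theta_k>1/\alpha$, then $w_k=(1+ig_k)\xi_k$ with $g_k\ge0$.*

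*Proof.* We choose, in this order, a large integer $J$, a constant $\alpha_1>0$, a small $\kappa\le\alpha_1^4$ and a small $\alpha$. By (14), $\log|\xi_k|\le\frac12\sum\ell_j^2=O(\kappa)$, so we may assume $|\xi_k|\le1.01$. Every $y_k$ is nonzero because $\kappa_k$ is strictly decreasing.

*Part 1: reaching a small cosine.* First consider (2) for planar unit vectors $e^{i\varphi_l}$, and write the unit directions as $ie^{i(\varphi_l+\eta_l)}$. Start from $\varphi_0=0$ and $\eta_0=\pi/2$, and choose $\varphi_{l+1}=\varphi_l+\eta_l/2$. With $\phi=\eta_l/2$, formula (6) gives

$$\tan\eta_{l+1}=\frac{\sin\phi+\epsilon}{\cos\phi},\qquad \epsilon=\frac{2\sin(\phi/2)}{1-\sin^2\phi\cos\phi}\le\frac{\sin\phi}{\cos^3\phi}.$$

In particular $\eta_1<\pi/2$. For $0<\phi<\pi/4$ we have $\cos^3\phi>\cos2\phi$, so $\tan\eta_{l+1}<\tan2\phi$. Hence $\eta_l$ decreases strictly, and by continuity its limit is zero. Fix $J\geq 1$ with $\eta_J$ small enough for Part 2.

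Set $w_0=1$, and let group $0$ consist of the index $0$. For $1\le l\le J$, let group $l$ consist of the indices with $\varphi_{l-1}<\theta_k\le\varphi_l$, and set $w_k=e^{i\varphi_l}$ there. At the first index $k_0$ with $\theta_{k_0}>\varphi_J$, set $w_{k_0}=\xi_{k_0}$, and include $k_0$ in group $J$.

For small $\kappa$ no group is skipped. The sum of $\|y_k\|$ over steps within groups is $O(\kappa)$, and

$$\|u_{k+1}-u_k\|\le2\epsilon_k\le\frac{2\|y_k\|}{1-s_k^2}.$$

Since $\eta_l<\pi/2$ for $l\ge1$, induction on $l$ shows that $u_k\to(ie^{i(\varphi_l+\eta_l)},0)$ as $\kappa\to0$. The convergence is uniform over group $l$ and over the admissible $\ell_j$.

Up to a uniformly small error, $b_k$ therefore equals $\sin(\eta_l+\varphi_l-\theta_k)$, whose argument lies in $[\eta_J/2,3\pi/4]$. If $j$ lies in the same or an adjacent group, then $-\langle f_j,u_k\rangle$ is close to one of the positive numbers $\sin\eta_l$, $\sin(\eta_l/2)$ and $\sin(\eta_l+\eta_{l-1}/2)$. This proves (i)–(iii) among these groups for small $\alpha$.

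*Part 2: the recurring steps.* For $k\ge k_0$ we take $w_k=(1+ig_k)\xi_k$, starting with $g_{k_0}=0$. Put $b_k'=-\langle\xi_{k+1},p_k\rangle$ and

$$g_{k+1}=\begin{cases}\dfrac{3A_k}{4|\xi_k|}&\text{if }g_k\le\ell_k\quad\text{(a jump)},\\[2mm](g_k-\ell_k)\dfrac{b_k}{b_k'}&\text{if }g_k>\ell_k\quad\text{(a glide)}.\end{cases}$$

A *cycle* consists of a jump and the glides that follow it. Let $A$ and $\Theta$ be the values of $A_k$ and $\Theta_k$ at its start. We prove inductively that

$$A\le2\sin\eta_J,\qquad \alpha_1\le A\Theta\le1/\alpha_1, \tag{15}$$

and that, throughout the cycle,

$$0.99A\le A_k\le A,\quad 0\le g_k\le\tfrac34A,\quad |q_k|\le A_k/10,\quad \langle i\xi_k,p_k\rangle>0. \tag{16}$$

These hold at $k_0$ by Part 1. From (15), $\ell_k\le\kappa_k\le A^4$ throughout the cycle. All $O$-constants in Part 2 are absolute, and $J$ is chosen to make $A$ small relative to them.

At a jump, put $\bar A=A/|\xi_k|$. Up to errors $O(A^4)$, we have $f_k=(\xi_k,0)$ and $y_k=\frac34\bar A(i\xi_k,0)$. Consequently,

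$$\|y_k\|-\langle y_k,u_k\rangle=\tfrac38A(\bar A^2+q_k^2)+O(A^4),$$

$$s_k=\tfrac14\bar A+O(A^3),\qquad \epsilon_k=\tfrac34\bar A+O(A^3),$$

$$\omega_k^{-1}=1+\tfrac1{16}\bar A^2+O(A^4),\qquad N_k=1+\tfrac{15}{32}\bar A^2+O(A^4).$$

For $\sigma=0$, (6) reads

$$N_kA_{k+1}=A_k-\langle y_k,u_k\rangle+\|y_k\|/\omega_k. \tag{17}$$

Substitution gives

$$\frac{A_{k+1}}A=1-\tfrac3{64}\bar A^2+\tfrac38q_k^2+O(A^3)\in\left[1-\frac{A^2}{20},\,1-\frac{A^2}{25}\right]. \tag{18}$$

At a glide, put $B_k=-\langle w_k,p_k\rangle=A_k+\kappa_kq_k$. We have

$$b_k=B_k+g_k\langle i\xi_k,p_k\rangle,\qquad b_k'=b_k-\ell_k\langle i\xi_k,p_k\rangle.$$

By (16), $B_k,b_k,b_k'\in[0.98A,1.8A]$. The definition of $g_{k+1}$ gives the exact identities

$$g_k-g_{k+1}=\frac{\ell_kB_k}{b_k'},\qquad w_{k+1}-w_k=\lambda_kp_k,\qquad \lambda_k=\frac{\ell_kg_{k+1}|\xi_k|^2}{b_k}.$$

Hence $g_{k+1}>0$, $\ \ell_k/2\le g_k-g_{k+1}\le2\ell_k$ and $0<\lambda_k\le\ell_k$. The sum of $\ell_k$ over the glides of a cycle is therefore at most $3A/2$. It is at least $A/3$ if the cycle is completed.

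Since $|\kappa_{k+1}-\kappa_k|\le4A^4\ell_k$, a glide satisfies $\|y_k\|\le2\ell_k$, $\ 0<s_k=O(A)$ and

$$\|y_k\|-\langle y_k,u_k\rangle\le\lambda_kq_k^2+8A^4\ell_k\le0.011A^2\ell_k.$$

The inequalities $N_k\ge1+\epsilon_ks_k$ and $c_{k+1}\ge s_k$ give

$$\|y_k\|(\omega_k^{-1}-1)\le\rho_{k+1}\epsilon_ks_k^2\le(N_k-1)A_{k+1}.$$

Thus (17) yields

$$A_k/N_k\le A_{k+1}\le A_k+0.011A^2\ell_k,\qquad N_k=1+O(A\ell_k).$$

Together with (18), this shows that after every step of the cycle,

$$A-O(A^3)\le A_{k+1}\le A-A^3/50. \tag{19}$$

We now close the induction. Over a completed cycle, both $\Theta$ and $1/A$ increase by amounts lying between two positive absolute multiples of $A$. The initial value of $A\Theta$ is close to $(1+\varphi_J)\sin\eta_J$. Hence (15) persists with some $\alpha_1$ depending only on $J$.

By (6),

$$\frac{|q_{k+1}|}{A_{k+1}}\le\frac{|q_k|}{A_k}+\frac{\epsilon_k\kappa_k}{A_k}.$$

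The sum of $\epsilon_k$ over a cycle is $O(A)$, so the cycle adds at most $O(\kappa A^4/\alpha_1^4)$ to this ratio. By (19), the sum of $A^4$ over all cycles is $O(1)$. The initial ratio tends to zero with $\kappa$. Thus $|q_k|\le A_k/10$ persists for small $\kappa$.

Finally, $\langle\xi_k,p_k\rangle$ and $q_k$ are $O(A)$, so $|\langle i\xi_k,p_k\rangle|\ge1/2$. This inner product changes by $O(A)$ in one step, so its sign persists. This proves (15) and (16), and with them (i), (ii) and (iv).

*Part 3: the remaining cases of (iii).* Suppose $\max\{j,k\}>k_0$ and $|\theta_j-\theta_k|\le\alpha/\Theta_k$. For small $\alpha$, both indices lie in group $J$ or later. By (15) and the lower bound on the length of a completed cycle, at most one jump lies between them.

Such a jump has norm at most $0.78A_k$. The intervening glides contribute at most $4\alpha/\Theta_k$. Steps inside group $J$ contribute $O(\kappa)$, and they occur only when $A_k$ is close to $\sin\eta_J$. For small $\kappa$ and $\alpha$, we obtain $\|f_j-f_k\|\le0.9A_k$. Hence $-\langle f_j,u_k\rangle\ge A_k/10\ge\alpha b_k$. ∎

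**Lemma 3.2.** *Let $\Lambda\ge2$ and $c>0$. Suppose a nonempty set of pairs $(x,g)\in\mathbb R^n\times\mathbb R^n$ satisfies*

$$\langle g-g',x-x'\rangle\ge4c\max\{\|g\|,\|g'\|\}^{\Lambda}$$

*for any two distinct pairs. Then the pairs lie on the graph of a monotone mapping $G:\mathbb R^n\to\mathbb R^n$ that is Hölder continuous with exponent $1/(\Lambda-1)$ and has a convex zero set.*

*Proof.* We use the following standard facts in $\mathbb R^n$; see [1, Chapters 20, 21 and 25].

* Every monotone relation has a maximal monotone extension.
* Adding a continuous monotone mapping defined everywhere preserves maximality.
* A maximal monotone operator has convex values, and it is surjective if its inverse maps bounded sets to bounded sets.

Let $B(g)=c\|g\|^{\Lambda-2}g$. Then

$$c\,2^{2-\Lambda}\|g-g'\|^\Lambda\le\langle B(g)-B(g'),g-g'\rangle\le4c\max\{\|g\|,\|g'\|\}^\Lambda.$$

By the upper bound, the pairs $(g,x-B(g))$ form a monotone relation. Extend it to a maximal monotone operator $\mathcal A$, and set $G=(\mathcal A+B)^{-1}$. On the graph of $G$, the lower bound gives

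$$c\,2^{2-\Lambda}\|g-g'\|^{\Lambda-1}\le\|x-x'\|.$$

So $G$ is single-valued, Hölder continuous and defined everywhere. It is monotone, it interpolates the pairs, and its zero set $\mathcal A(0)$ is convex. ∎

**Theorem 3.3.** *Let $r\in(0,1)$, $m\in(0,2)$ and $\mu,\zeta>0$, and let $\mathcal C=\mathbb R^3\times\{0\}\subset\mathbb R^6$. There are a point $x_0\in\mathcal C$ and a monotone mapping $F:\mathbb R^6\to\mathbb R^6$, Hölder continuous on bounded sets and having a zero in $\mathcal C$, with the following property. Algorithm 1 with $\sigma=0$ and $\mathrm{tol}<1$ never stops, $\|F(x_k)\|\ge1$ for all $k$, and the cluster points of $\{x_k\}$ form a circle.*

*Proof.* Take $\kappa$ and $\alpha$ from Lemma 3.1. Choose $L\ge14$ and then $\tau>0$ such that

$$1-r^{2/L}\le\alpha/2,\qquad 2^L\tau<\mu,\qquad 16\zeta2^L\tau\le1-r^{1/L}. \tag{20}$$

A small parameter $a\in(0,1/2]$ is chosen last. Constants implicit in $\lesssim$ and $\gtrsim$ are independent of $a$ and of all indices.

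*Part 1: coordinates.* Write $\mathbb R^6=E\times E$, so that $\mathcal C=E\times\{0\}$. For $f=(w,v)\in E$, define

$$\mathcal Mf=(-aiw,\tfrac12v),\qquad \mathcal Nf=(\sqrt{1-a^2}\,w,\tfrac{\sqrt3}2v),\qquad If=(\mathcal Mf,\mathcal Nf).$$

The mapping $I:E\to\mathbb R^6$ is a linear isometry. For $X,Z,K,Q\in E$, put

$$[X,Z]=(X,0)+IZ,\qquad \{K,Q\}=\big(K,\mathcal N^{-1}(Q-\mathcal M^TK)\big).$$

Every point of $\mathbb R^6$ has a unique representation $[X,Z]$, and

$$\langle\{K,Q\},[X,Z]\rangle=\langle K,X\rangle+\langle Q,Z\rangle. \tag{21}$$

Moreover $If=\{\mathcal Mf,f\}$, $\ P_{\mathcal C}\{K,Q\}=[K,0]$ and $\|\{K,Q\}\|\le2(\|K\|+\|Q\|)$.

*Part 2: the trajectory.* We construct $x_k=[X_k,0]$ recursively, with $X_k=(\xi_k,v_k)$ and $v_0=0$. Prescribe

$$F(x_k)=If_k, \tag{22}$$

where $f_k$ comes from Lemma 3.1. The unit search direction is then $Iu_k$, and $\|d_k\|\ge1$ by Lemmas 2.1 and 3.1(i).

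Put $T_k=\tau b_k^L$. Since $T_k<\mu\|d_k\|$, exactly three trial lengths $t=\mu r^j\|d_k\|$ lie in $(r^2T_k,T_k/r]$. For these three lengths prescribe

$$F([X_k,tu_k])=\{K_k,\ (\xi_k,0)+\Psi(tu_k)\}, \tag{23}$$

where

$$K_k=\mathcal M(\xi_k,\kappa_k),\qquad \Psi(Z)=\Big(\frac{\|Z\|}\tau\Big)^{1/L}\frac Z{\|Z\|}.$$

These values have norms between $\kappa_k/2$ and $16$, and

$$-\langle F([X_k,tu_k]),Iu_k\rangle=b_k-(t/\tau)^{1/L}.$$

This quantity is negative for the largest of the three lengths. Any monotone interpolant therefore rejects that trial and all longer ones. For the smallest length it is at least $(1-r^{1/L})b_k\ge16\zeta t$, so (4) holds there.

The prescribed values thus determine $z_k$, and $z_k\notin\mathcal C$. With $\ell_k=amh_k/\|F(z_k)\|$, the update (5) becomes

$$\xi_{k+1}=(1+i\ell_k)\xi_k,\qquad v_{k+1}=v_k-\frac{\ell_k\kappa_k}{2a}. \tag{24}$$

By Lemma 3.1(ii), the three trial lengths are comparable to $\Theta_k^{-L}$. Since $\zeta t_k^2\le h_k\le t_k$,

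$$a\Theta_k^{-2L}\lesssim\ell_k\lesssim a\Theta_k^{4-L}. \tag{25}$$

For small $a$ this gives $\ell_k\le\kappa_k$, so the construction continues indefinitely. The lower bound forces $\theta_k\to\infty$.

*Part 3: monotonicity of the prescribed values.* Call $\langle F(x)-F(x'),x-x'\rangle$ the *gap* between two prescribed points. For points with indices $j$ and $k$, put

$$\Theta=\min\{\Theta_j,\Theta_k\},\qquad D=\min\{1,|\theta_j-\theta_k|\},$$

$$V=\langle K_j-K_k,X_j-X_k\rangle=\tfrac12(\kappa_j-\kappa_k)(v_j-v_k).$$

Both $\kappa_k$ and $v_k$ decrease. We have $|\kappa_j-\kappa_k|\gtrsim\Theta^{-5}D$ and, by (24), $|v_j-v_k|\gtrsim a^{-1}\Theta^{-4}D$. Together with (25), this gives

$$V\gtrsim a^{-1}\Theta^{-9}D^2,\qquad |\xi_j-\xi_k|\le4D,\qquad D\gtrsim a\Theta^{-2L}\ \text{ if }j\ne k. \tag{26}$$

Let $W_{jk}=\langle-ai(w_j-\xi_j),\xi_j-\xi_k\rangle$. We claim that, for small $a$,

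$$W_{jk}\ge-V/4. \tag{27}$$

We may assume $j\ne k$. If $\theta_j\le1/\alpha$, then $|W_{jk}|\lesssim aD$, whereas (26) gives $V\gtrsim D$. If $\theta_j>1/\alpha$, then $W_{jk}=ag_j\langle\xi_j,\xi_j-\xi_k\rangle$, and there are three cases.

* If $k<j$, then $|\xi_k|\le|\xi_j|$, so $W_{jk}\ge0$.
* If $k>j$ and $\theta_k-\theta_j\le1$, then $W_{jk}\ge0$ because
$$|\xi_k|\cos(\theta_k-\theta_j)\le|\xi_k|\prod_{l=j}^{k-1}\cos(\arctan\ell_l)=|\xi_j|.$$
* If $\theta_k-\theta_j>1$, then $D=1$. By (14) and (25), $|\xi_k|-|\xi_j|\lesssim\sum_{l\ge j}\ell_l^2\lesssim\Theta^{5-L}$. Hence $-W_{jk}\lesssim a\Theta^{-9}$.

This proves (27). We now compute all gaps using (21).

*Two iterates.* The gap is $V+W_{jk}+W_{kj}\ge V/2$.

*An iterate $x_j$ and a trial point $[X_k,tu_k]$.* The gap is

$$V+W_{jk}+t\big((t/\tau)^{1/L}-b_k-\langle f_j,u_k\rangle\big).$$

If $|\theta_j-\theta_k|\le\alpha/\Theta_k$, then (20) and Lemma 3.1(iii) bound the last term below by $\alpha tb_k/2$. Otherwise $D\gtrsim1/\Theta$, so $V\gtrsim a^{-1}\Theta^{-11}$, while the last term has absolute value $\lesssim\Theta^{-L}$. For small $a$ the gap is at least $V/2$ in both cases. For $j=k$ it is $\gtrsim\Theta^{-L-1}$.

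*Two trial points $[X_j,Z]$ and $[X_k,Z']$.* The gap is

$$V+\langle(\xi_j-\xi_k,0),Z-Z'\rangle+\langle\Psi(Z)-\Psi(Z'),Z-Z'\rangle.$$

The Jacobian of $\Psi$ at $Y\ne0$ is symmetric, with least eigenvalue $L^{-1}\tau^{-1/L}\|Y\|^{1/L-1}$. Since $\|Z\|,\|Z'\|\lesssim\Theta^{-L}$, the last term is $\gtrsim\Theta^{L-1}\|Z-Z'\|^2$. The middle term is at least $-4D\|Z-Z'\|$. By Young's inequality and (26), it is absorbed by half of the other two terms when $a$ is small. So the gap is at least $V/2$. For distinct trial points with $j=k$ it is $\gtrsim\Theta^{-L-1}$.

Now fix $a$. By (26), there is $c'>0$ such that every gap between distinct prescribed points is at least

$$c'\Theta^{-(4L+9)}. \tag{28}$$

*Part 4: extension and existence of a solution.* Define a linear mapping $S$ on $\mathbb R^6$ by

$$S[(\xi,v),(\xi',v')]=\{(-ai\xi-\xi',0),\ (\xi,0)\}.$$

By (21), $S$ is skew-symmetric, so subtracting it changes no gap. At a prescribed point with index $k$, the value of $F-S$ is

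$$I(w_k-\xi_k,\kappa_k)\qquad\text{or}\qquad\{(tp_k,\kappa_k/2),\ \Psi(tu_k)\}.$$

Both have norm $O(1/\Theta_k)$. By (28), Lemma 3.2 applies to these values with $\Lambda=4L+9$. Let $G$ be the resulting mapping and define $F=S+G$ on all of $\mathbb R^6$.

This $F$ is monotone, is Hölder continuous on bounded sets with exponent $1/(4L+8)$, and satisfies (22) and (23). Algorithm 1 therefore generates the constructed sequence, and $\|F(x_k)\|=\|f_k\|\ge1$.

By (14) and (24), $v_k$ has a finite limit $v_\infty$. Also $|\xi_k|$ increases to some $\varrho\in[1,2]$, while $\theta_k\to\infty$ and $\ell_k\to0$. The cluster points thus form the circle

$$\{[(\xi,v_\infty),0]:|\xi|=\varrho\}.$$

Since $G(x_k)\to0$, the mapping $G$ vanishes on this circle. Its zero set is convex, so it also vanishes at the center $x^*=[(0,v_\infty),0]\in\mathcal C$. As $Sx^*=0$, we conclude that $F(x^*)=0$. ∎

The example also has a consequence for the original method with $\sigma>0$.

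**Corollary 3.4.** *Take $F$, $\mathcal C$, $x_0$ and the parameters from Theorem 3.3, and fix $\mathrm{tol}\in(0,1)$. The iteration count of Algorithm 1 is finite for every $\sigma>0$ and tends to infinity as $\sigma\downarrow0$. If $\mathcal C$ is replaced by $\mathbb R^6$, the count is bounded uniformly in $\sigma\ge0$.*

*Proof.* Finiteness follows from Theorem 2.5(b), and the uniform bound from Theorem 2.6. In the constructed run every $\delta_k$ is positive. If $\sigma\le\min_{k<K}\delta_k$, the first $K$ updates coincide with those for $\sigma=0$, so the algorithm does not stop during them. ∎

## 4. Conclusion

For solvable continuous monotone equations without constraints, the angle correction in (3) is enough for global convergence, and the safeguard can be removed. The method converges on all solvable continuous monotone problems with closed convex constraints if and only if $\sigma>0$. This includes the value $0.8$ used in [7]. The constraint matters because the unconstrained proof uses the fact that $x_{k+1}-x_k$ is parallel to $-F(z_k)$, which projection does not preserve.

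Two questions remain open. Our example has a small Hölder exponent, while exponents above $1/2$ guarantee convergence, and we have not determined the critical value. The example also uses a constraint set with empty interior, so it does not decide the unsafeguarded case $\mathcal C=\mathbb R^n_+$.
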